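# The entropic proximal method for Markov chain estimation from aggregate data can need doubly exponentially many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a transition matrix can be computed from aggregate snapshots with the convex inverse optimal transport estimator of Mascherpa, Ringh, Taghvaei and Karlsson. Their entropic proximal method reduces the objective gap at the rate $O(1/k)$. We construct $T$ pairs of snapshots, each with at most three particles, for which the estimator is unique, yet the method with exact inner steps has entrywise error at least $0.49$ during its first $2^{2^{\Omega(T)}}$ iterations. A matching upper bound holds for all data with at most three particles per snapshot and a unique estimator. The gap is $O(1/k^2)$ on every instance and this exponent is optimal, but in the worst case every exponent above one requires a doubly exponential constant. Finally, with at most three particles per snapshot, approximating the estimator within $0.49$ and deciding whether it is unique are both PosSLP-hard.

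## I. Introduction

Suppose that a few identical particles move on a finite set of states, and that an observer records only how many of them occupy each state. With one particle, the transition matrix is estimated by counting. With three, each pair of consecutive snapshots leaves at most six ways of matching the particles. One might therefore expect an estimator defined by a convex program to be easy to compute from such data. We show that this expectation can fail badly.

The classical estimators for aggregate data use least squares [2] or moments [3]. Mascherpa, Ringh, Taghvaei and Karlsson [1] proposed a likelihood-based alternative, in which the transition matrix and the transport plans between snapshots minimize a jointly convex relative entropy. They characterize uniqueness through the optimal dual variables and ask for conditions in terms of the data. They also give an entropic proximal method whose objective gap is $O(1/k)$ after $k$ iterations. This gives no rate for the transition matrix itself, because the objective is not strictly convex.

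The same program defines the *unique information* of Bertschinger et al. [4], who remarked that it can be ill-conditioned. In that setting the iteration was introduced by Banerjee, Rauh and Montúfar [5]. Rauh, Schünemann and Jost [6] studied non-uniqueness and solved the case where all variables are binary. For the related Arimoto–Blahut algorithm, Nakagawa et al. [7] analyzed instances whose iterates converge at the rate $1/k$. We know of no earlier superpolynomial iteration bound, or hardness result, for the program of [1], [4].

Our results concern *three-particle data*, that is, integer snapshots with at most three particles each. The iteration bounds are for exact inner steps.

- On three-particle data with $T$ pairs and a unique solution, the worst-case number of iterations needed to bring the entrywise error below $0.49$ is $2^{2^{\Theta(T)}}$ (Theorems 1 and 2).
- For arbitrary data, the rate $O(1/k)$ improves to $O(1/k^2)$ with a data-dependent constant, and in general no further. Every rate $O(k^{-1-\eta})$ with fixed $\eta>0$ needs a doubly exponential constant on some three-particle data (Theorem 2, Example 1 and Corollary 1).
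- On three-particle data, approximating the estimator within $0.49$ and deciding its uniqueness are PosSLP-hard (Theorem 3). A polynomial-time algorithm for either task would thus determine, in polynomial time, the sign of an integer given by an arithmetic circuit [8].

The lower bounds extend to a single trajectory of six particles on $n$ states, with $T=O(n^2)$ and $2^{2^{\Omega(n)}}$ iterations (Proposition 3). They are worst-case results, and the snapshots used have empty states.

Several general ideas come from complexity theory. Etessami and Yannakakis [9] used PosSLP to separate almost solving a problem from being near its solution. Tarasov and Vyalyi [10] encoded circuits in semidefinite programs. Miltzow and Schmiermann [11] simulated squaring through Taylor expansions at very small scales. The work here is to obtain such a computation from a program with no adjustable coefficients or constraints other than particle counts. Two-particle observations generate doubly exponentially small numbers. One repeated three-particle observation then lets the relative sign of two such numbers decide two rows of the estimator.

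Section II recalls the estimator and the iteration, and Section III constructs the data. The iteration bounds are proved in Section IV. Section V treats computational hardness and sequential observations, and Section VI concludes.

## II. Background

### A. Notation

The unit vector of state $j$ is $e_j$, and $\odot$ is the entrywise product. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise. A *cell* is an ordered pair of states. We write $\mathcal D(P|Q)=\sum_{i,j}P(i,j)\log\frac{P(i,j)}{Q(i,j)}$, where terms with $P(i,j)=0$ vanish.

### B. The estimator and the proximal iteration

The data are pairs $(\mu_t,\nu_t)$, $t\in[T]$, of nonnegative vectors with common mass $N_t>0$. We call them *$N$-particle data* if the vectors are integral and all $N_t\le N$. Put
$$m=\sum_tN_t,\qquad r=\sum_t\mu_t,\qquad \Omega_t=\operatorname{supp}\mu_t\times\operatorname{supp}\nu_t,\qquad \Omega=\bigcup_t\Omega_t .$$
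A family $M=(M_t)$ of nonnegative matrices is feasible if $M_t\mathbf 1=\mu_t$ and $M_t^\top\mathbf 1=\nu_t$ for all $t$. The problem of [1] is
$$F^*=\min_{M\text{ feasible}}F(M),\qquad F(M)=\sum_t\mathcal D(M_t|\bar M),\qquad \bar M=\sum_tM_t. \tag{1}$$
Let $\mathcal X^*$ be the set of optimal $\bar M$. Each $X^*\in\mathcal X^*$ gives an estimator $\hat A=\operatorname{diag}(r)^{-1}X^*$. As in [1, Remark 1], cells outside $\Omega$ are fixed at zero. Rows with $r(i)=0$ are ignored.

Algorithm 1 of [1] starts from $M_t^0=\mu_t\nu_t^\top/N_t$ and sets
$$X^k=\sum_tM_t^k,\qquad M_t^{k+1}=\operatorname*{arg\,min}_{M_t\text{ feasible}}\mathcal D(M_t|X^k). \tag{2}$$
We write $A^k=\operatorname{diag}(r)^{-1}X^k$ and $\Delta_k=F(M^k)-F^*$.

For every $X\ge0$,
$$\sum_t\mathcal D(M_t|X)=F(M)+\mathcal D(\bar M|X). \tag{3}$$
The function $X\mapsto\|X\|_1+\mathcal D(\bar M|X)$ is minimized only at $X=\bar M$. Hence the convex function
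$$G(X)=\|X\|_1+\sum_t\min_{M_t\text{ feasible}}\mathcal D(M_t|X),\qquad X\ge0, \tag{4}$$
has minimum $F^*+m$, attained exactly on $\mathcal X^*$. The inner problems are strictly convex, so $X^*$ determines the optimal plans.

The following inequality is standard for alternating minimization [12]. We will apply it also to points that are only nearly optimal.

**Lemma 1.** For every feasible $Y$ and $k\ge0$,
$$\mathcal D(\bar Y|X^{k+1})+\mathcal D(X^{k+1}|X^k)+F(M^{k+1})\le\mathcal D(\bar Y|X^k)+F(Y). \tag{5}$$

*Proof.* By induction, $M_t^{k+1}$ is positive on $\Omega_t$ and has the form $X^k\odot uv^\top$. Thus $\langle Y_t,\log(M_t^{k+1}/X^k)\rangle$ is the same for all feasible $Y_t$, which gives
$$\mathcal D(Y_t|X^k)=\mathcal D(Y_t|M_t^{k+1})+\mathcal D(M_t^{k+1}|X^k).$$
Sum over $t$ and apply (3) twice. The log-sum inequality gives $\sum_t\mathcal D(Y_t|M_t^{k+1})\ge\mathcal D(\bar Y|X^{k+1})$, and (5) follows. ∎

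Taking $Y=M^k$ and using Pinsker's inequality, we obtain
$$\|X^{k+1}-X^k\|_1^2\le2m(\Delta_k-\Delta_{k+1}). \tag{6}$$
In particular, $\Delta_k$ is nonincreasing. Taking $Y$ optimal gives, for $X^*\in\mathcal X^*$,
$$\mathcal D(X^*|X^{k+1})+\Delta_{k+1}\le\mathcal D(X^*|X^k),\qquad k\Delta_k\le\mathcal D(X^*|X^0). \tag{7}$$
For $N$-particle data, every feasible plan satisfies $M_t\le NM_t^0$, so $\mathcal D(X^*|X^0)\le m\log N$.

## III. Construction of the data

### A. Networks realized by two-particle observations

Fix a state $0$. Our first building block is an observation which, in effect, says only that a particle moved from $0$ into a given set.

**Lemma 2.** Let $I$ be a set of at least two states. Suppose that the data contain $w$ copies of $\big(e_0+(|I|-1)e_i,\ \sum_{j\in I}e_j\big)$, where $i\ne0$ and no other pair uses row $i$. After minimization over row $i$ of $X$, these pairs and that row contribute
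$$-w\log\sum_{j\in I}X(0,j)+\text{const}$$
to $G$. When this is finite, the minimizing row is unique. It is $X(i,j)=w(1-\pi_j)$, where $\pi_j=X(0,j)/\sum_{l\in I}X(0,l)$.

*Proof.* Identical pairs have the same minimizing plan in (4). Row $0$ of this plan is a probability vector $\pi$ on $I$, and row $i$ has entries $1-\pi_j$. The contribution is therefore
$$\sum_{j\in I}\Big[X(i,j)+w(1-\pi_j)\log\frac{1-\pi_j}{X(i,j)}\Big]+w\sum_{j\in I}\pi_j\log\frac{\pi_j}{X(0,j)}.$$
The first sum is minimized at $X(i,j)=w(1-\pi_j)$. Its value there is $w(|I|-1)(1-\log w)$, which does not depend on $\pi$. The second sum is minimized at the stated $\pi$. ∎

**Definition 1.** A *network* is a finite graph, possibly with parallel edges, with positive rational weights $\omega_{jl}$ such that $\sum_l\omega_{jl}\le1/10$ at every node. One node carries a rational input $\delta\in(0,1/10]$. We put $\delta_j=\delta$ at that node and $\delta_j=0$ elsewhere. With $\rho_j=1+\delta_j-2\sum_l\omega_{jl}\ge4/5$, the *energy* is
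$$E(x)=\sum_j\big[x_j-\rho_j\log(1+x_j)\big]-4\sum_{\{j,l\}}\omega_{jl}\log(2+x_j+x_l),\qquad x_j>-1 .$$

The energy is strictly convex and has compact sublevel sets. We denote its minimizer by $x^\circ$. An isolated node without input has $x_j^\circ=0$. The node terms alone show that
$$\nabla^2E(x)\succeq\tfrac12\,\mathrm{Id}\qquad\text{for }\|x\|_\infty\le\tfrac14. \tag{8}$$

Let $S$ be a common denominator of $\delta$ and the weights. The *realization at scale $S$* has the state $0$, one state for each node and one state for each edge. Its data are

- $S\rho_j$ copies of $(e_0,e_j)$ for each node $j$;
- $4S\omega_{jl}$ copies of $(e_0+e_i,\ e_j+e_l)$ for each edge $i=\{j,l\}$.

**Lemma 3.** We have $\|x^\circ\|_2\le2\delta$ and
$$x_j^\circ=\delta_j+\sum_l\omega_{jl}J(x_j^\circ,x_l^\circ),\qquad J(y,z)=\frac{2(y-z)}{2+y+z}. \tag{9}$$
For the realization, write $X(0,j)=S(1+x_j)$. Then minimizing $G$ over the rows of the edge states gives $SE(x)+\text{const}$. The unique solution $X^\circ$ satisfies $\mathcal D(X^\circ|X^0)\le S/9$.

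*Proof.* We have $\partial_jE(0)=-\delta_j$. By (8), the derivative of $E$ along any ray from the origin is positive beyond distance $2\delta$, which bounds $x^\circ$. Multiplying $\partial_jE=0$ by $1+x_j$ gives (9).

Each pair $(e_0,e_j)$ contributes $-\log X(0,j)$ to $G$. Lemma 2 now gives the formula for $G$ and uniqueness. It also gives $X^\circ(i,j)=S\omega_{jl}\big(2-J(x_j^\circ,x_l^\circ)\big)$ for an edge $i=\{j,l\}$.

The initial point has $X^0(0,j)=S(1+\delta_j)$ and $X^0(i,j)=2S\omega_{jl}$. Note that $|J(y,z)|\le\frac54|y-z|$ on $[-\frac15,\frac15]^2$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathcal D(X^\circ|X^0)\le S\sum_j(x_j^\circ-\delta_j)^2+S\sum_{\{j,l\}}\omega_{jl}J(x_j^\circ,x_l^\circ)^2\le9S\delta^2+\tfrac54S\delta^2\le S/9 .\qquad∎$$

### B. Networks that square

A *square circuit* of depth $L$ has gates in layers $0,\dots,L$. Layer $0$ has one gate, with value $1$. A gate $g$ in a later layer has the value $v_g=\sum_fc_{gf}v_f^2$, where $f$ runs over the preceding layer and the $c_{gf}$ are integers. The *degree* of a gate is the sum of the absolute values of the coefficients entering and leaving it. Put $d=18(2+\text{maximal degree})$.

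**Proposition 1 (Simulation).** For every square circuit and integer $p\ge1$, there is an explicit network with the following properties. It has $O(d(p+\text{number of gates}))$ nodes and edges, including a node for each gate. Its weights and input have a common denominator $d^{O(1)}$ that depends only on $d$. There is $\sigma>0$ such that every gate $g$ of the last layer satisfies
$$|x_g^\circ|\le2^{-2^p},\qquad |x_g^\circ/\sigma-v_g|\le\Lambda^{3^L}2^{-2^p},$$
where $\Lambda=d^{O(1)}$. If $L=0$, then $x_g^\circ=\sigma$.

*Proof.* Put $p$ layers in front of the circuit, each with one gate that feeds the next with coefficient $1$. The extended circuit has layers $0,\dots,p+L$. Set
$$\kappa=\frac1{20d},\qquad\omega=\frac{\kappa}{1+2\kappa}.$$
A *coupler* between two nodes consists of a new middle node, joined to both by edges of weight $\omega$, and a direct edge of weight $\kappa\omega$. The weights are chosen so that the two paths cancel to first order.

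For each gate $g$, take two nodes $g,g'$ joined by an edge of weight $1/20$. If $c_{gf}>0$, place $c_{gf}$ couplers between $f$ and $g$. If $c_{gf}<0$, place $18|c_{gf}|$ couplers between $f$ and $g'$. Add further couplers, each ending in a new *dummy* node, until each of $g,g'$ has exactly $d$ couplers. The total weight at any node is at most $1/20+d\omega(1+\kappa)\le1/10$.

The first gate receives the input $\delta=1/(C_0d^5)$, where $C_0$ is a sufficiently large absolute integer. Below we write $x$ for $x^\circ$. All its entries are at most $2\delta$ in absolute value. Implied constants are absolute and do not grow with $C_0$.

*Step 1: one coupler.* Let $y,z$ be the values at its ends, let $h$ be the value at its middle node, and put $u=|y|+|z|$. By (9), $h=\omega J(h,y)+\omega J(h,z)$. The bound on $J$ in the proof of Lemma 3 then gives $|h|\le u$. With $\lambda(y)=y-y^2/2$ we have
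$$J(y,z)=\lambda(y)-\lambda(z)+O(u^3).$$
Since $h=\lambda(h)+h^2/2$ and $1-2\omega=\omega/\kappa$, the equation for $h$ becomes
$$\lambda(h)=-\kappa\big(\lambda(y)+\lambda(z)\big)-\frac{\kappa}{2\omega}h^2+O(u^3).$$
In particular, $h=-\kappa(y+z)+O(u^2)$. The contribution of the coupler to (9), at the end with value $z$, is therefore
$$\begin{aligned}\omega J(z,h)+\kappa\omega J(z,y)&=\kappa\lambda(z)+\tfrac12\kappa^3(y+z)^2+O(u^3)\\&=\kappa z+\tfrac12\kappa^3y^2+O(|y|^3+|yz|+z^2).\end{aligned} \tag{10}$$
There is no term linear in $y$.

If $y$ is the value of a dummy node, its own equation reads $y=\kappa y+O(u^2)$. Thus $y=O(z^2)$, and such a coupler contributes $\kappa z+O(z^2)$.

*Step 2: one gate.* Let $s_\ell$ be the largest of $|x_g|,|x_{g'}|$ over all gates in layers $\ell$ and later, and zero if there are none. Consider $g$ in layer $\ell+1$. Equations (9) and (10), with $d\kappa=1/20$, give
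$$\begin{aligned}18x_g+x_{g'}&=10\kappa^3\sum_{c_{gf}>0}c_{gf}x_f^2+R,\\ x_g+18x_{g'}&=180\kappa^3\sum_{c_{gf}<0}|c_{gf}|x_f^2+R',\end{aligned}$$
where $R,R'=O\big(d(s_\ell^3+s_\ell s_{\ell+1})\big)$. These remainders include the feedback from the next layer.

Both right-hand sides are $O(ds_\ell^2)$, in this layer and in all later ones. Hence $s_{\ell+1}=O(ds_\ell^2)$, and so $R,R'=O(d^2s_\ell^3)$. Put $\gamma=180\kappa^3/323$. Solving the two equations, we find an absolute $C_1\ge1$ such that
$$s_{\ell+1}\le C_1ds_\ell^2,\qquad\Big|x_g-\gamma\sum_fc_{gf}x_f^2\Big|\le C_1d^2s_\ell^3. \tag{11}$$
In layers $1,\dots,p$ we also have $|x_{g'}+\gamma x_f^2/18|\le C_1d^2s_\ell^3$. Since $\gamma$ is of order $d^{-3}$, we may choose $C_0$ so that $2C_1d^2\delta\le\gamma/4$.

*Step 3: the first $p$ layers.* Let $z_\ell=x_g$ for the gate $g$ in layer $\ell\le p$. We claim that $z_\ell=s_\ell>0$.

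For the first gate, the two right-hand sides in Step 2 are $20\delta+O(d\delta^2)$ and $O(d\delta^2)$. Thus
$$x_g=\tfrac{360}{323}\delta+O(d\delta^2),\qquad x_{g'}=-\tfrac{20}{323}\delta+O(d\delta^2).$$
Since $s_1=O(d\delta^2)$, the claim holds for $\ell=0$.

If it holds for $\ell<p$, Step 2 gives $\frac34\gamma z_\ell^2\le z_{\ell+1}\le\frac54\gamma z_\ell^2$. The primed node in layer $\ell+1$ has absolute value at most $(\frac1{18}+\frac14)\gamma z_\ell^2$. Moreover, $s_{\ell+2}<s_{\ell+1}$ by (11). Hence $s_{\ell+1}=z_{\ell+1}$, proving the claim. As $z_{\ell+1}\le z_\ell^2$, we obtain $0<s_p=z_p\le2^{-2^p}$.

*Step 4: the circuit.* Define
$$\sigma_0=z_p,\quad\sigma_{\ell+1}=\gamma\sigma_\ell^2,\qquad\Lambda=2d+C_1d^2/\gamma,\qquad B_0=1,\quad B_{\ell+1}=\Lambda B_\ell^3.$$
For gates $g$ in layer $p+\ell$, we show that
$$s_{p+\ell}\le B_\ell\sigma_\ell,\qquad|v_g|\le B_\ell,\qquad|x_g/\sigma_\ell-v_g|\le B_\ell\sigma_0 .$$
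Step 3 gives the case $\ell=0$. The first bound propagates by (11), and the second because $\sum_f|c_{gf}|\le d$. By (11), the error in the next layer is at most
$$2dB_\ell^2\sigma_0+(C_1d^2/\gamma)B_\ell^3\sigma_\ell\le B_{\ell+1}\sigma_0 .$$
Finally, $B_L\le\Lambda^{3^L}$ and $s_{p+L}\le s_p$, so the proposition holds with $\sigma=\sigma_L$. ∎

### C. Comparing two small numbers

Pairs proportional to $(e_1+e_2,e_1+e_2)$ cannot distinguish particles that stay from particles that swap. On their own they produce a segment of solutions, cf. [6, Theorem 3.8]. We let a network select an endpoint of this segment.

Take a network with two marked nodes $o_1,o_2$, which may coincide, and add an isolated node. The *comparison data at scale $S$* are formed as follows.

1. Realize the network at scale $S$. Name the state of $o_1$ as $1$ and that of the isolated node as $2$.
2. Realize it again with $\mu_t$ and $\nu_t$ exchanged in every pair, which transposes all matrices. Here name the state of $o_2$ as $1$ and that of the isolated node as $2$. The two copies share only the states $0,1,2$, and they use disjoint cells.
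3. Delete one copy of each of $(e_0,e_1)$, $(e_0,e_2)$, $(e_1,e_0)$ and $(e_2,e_0)$.
4. Add three copies of $(e_0+e_1+e_2,\ e_0+e_1+e_2)$ and $W=2S^2-2$ copies of $(e_1+e_2,\ e_1+e_2)$.

The cell $(0,0)$ and the *block* $\{1,2\}^2$ are used only in step 4. Counting particles gives
$$2S^2\le r(i)\le2S^2+2S,\qquad i=1,2. \tag{12}$$

**Proposition 2 (Comparison).** Let $S\ge10^6$ and $\varepsilon=x^\circ_{o_1}$. Suppose that $0<|\varepsilon|\le10^{-3}$ and $|x^\circ_{o_2}-\mathsf s\varepsilon|\le|\varepsilon|/100$ for some $\mathsf s\in\{1,-1\}$. Then (1) has a unique solution for the comparison data, and:

(a) if $\mathsf s=1$, then $\hat A(1,2)=\hat A(2,1)=0$ and $\hat A(1,1)\ge1-1/S$;

(b) if $\mathsf s=-1$, then $\hat A(1,1)=0$;

(c) there is a feasible $Y$ with $\bar Y(1,2)=\bar Y(2,1)=2S^2$ such that
$$F(Y)-F^*\le6\varepsilon^2,\qquad\mathcal D(\bar Y|X^0)\le4S^2\log2+S/4 .$$

*Proof. Step 1: reduction of $G$.* Let $x,\tilde x$ be the node variables of the two copies. Put
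$$\xi_j=\log\frac{X(0,j)}S,\qquad\zeta_i=\log\frac{X(i,0)}S,\qquad y=(\xi_1,\xi_2,\zeta_1,\zeta_2).$$
Let $P$ be the sum of the plans of the three 3-particle pairs, and $Q$ the sum of the plans of the $W$ other added pairs. Identical pairs have identical minimizing plans, so together they contribute $\mathcal D(P|X)+\mathcal D(Q|X)+\text{const}$.

Write $P(0,j)=1+\alpha_j$ and $P(i,0)=1+\beta_i$ for $i,j\in\{1,2\}$. The vector $\theta=(\alpha_1,\alpha_2,\beta_1,\beta_2)$ ranges over
$$\Theta=\{\theta:\ \alpha_j,\beta_i\ge-1,\ \ \alpha_1+\alpha_2=\beta_1+\beta_2\le1\}.$$
On the block, $P$ has column sums $2-\alpha_j$ and row sums $2-\beta_i$.

Minimizing over $X$ on the block and on $(0,0)$ gives $X=P+Q$ there. These five cells then contribute their mass, $2W+5-\sum_j\alpha_j-\sum_i\beta_i$, plus the sum over the block of $\phi(P(i,j),Q(i,j))$, where
$$\phi(a,b)=a\log\frac a{a+b}+b\log\frac b{a+b}.$$
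The log-sum inequality, applied to columns and to rows, gives
$$\sum_{i,j=1}^2\phi(P(i,j),Q(i,j))\ge\max\Big\{\sum_j\phi(2-\alpha_j,W),\ \sum_i\phi(2-\beta_i,W)\Big\}. \tag{13}$$
This bound is attained. Indeed, the vectors $(2-\alpha_j)_j$ and $(2-\beta_i)_i$ in $\mathbb R^2$ have equal sums, so one is the image of the other under a symmetric doubly stochastic matrix $B$. If the first is the image of the second, take $P=\operatorname{diag}(2-\beta_i)B$ and $Q=WB$ on the block. The other case is its transpose.

Define
$$\psi(\alpha)=\phi(2-\alpha,W)-\phi(2,W)-2\alpha\log S,\qquad\chi(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha .$$
Both functions are strictly convex, and both vanish at $0$ together with their first derivatives. For $\psi$ this uses $W+2=2S^2$.

The entry $P(0,j)$ and the deletion of $(e_0,e_j)$ together contribute
$$(1+\alpha_j)\log(1+\alpha_j)-\alpha_j\log S-\alpha_j\xi_j,$$
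and likewise for $P(i,0)$. Collecting terms and using Lemma 3, we find that $G$ reduces, up to a constant, to
$$\tilde G(x,\tilde x)=SE(x)+SE(\tilde x)+U(y),$$
where
$$U(y)=\min_{\theta\in\Theta}\Big[\max\Big\{\sum_j\psi(\alpha_j),\sum_i\psi(\beta_i)\Big\}+\sum_j\chi(\alpha_j)+\sum_i\chi(\beta_i)-\langle\theta,y\rangle\Big]. \tag{14}$$
The minimizer $\theta$ is unique. The bracket vanishes at $\theta=0$, and $\chi(\alpha)\ge\alpha^2/6$ on $[-1,2]$. Hence
$$-\tfrac32\|y\|_2^2\le U(y)\le0,\qquad\|\theta\|_2\le6\|y\|_2. \tag{15}$$

*Step 2: the networks are barely disturbed.* The function $\tilde G$ is a partial minimum of $G$, so it is convex. It is strictly convex because every node retains at least one of its one-particle pairs.

Consider the Euclidean ball of radius $|\varepsilon|/100$ around $(x^\circ,x^\circ)$. On this ball,
$$\|y-\varepsilon(1,0,\mathsf s,0)\|_\infty\le0.03|\varepsilon|, \tag{16}$$
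so $\|y\|_2\le2|\varepsilon|$ and $U(y)\ge-6\varepsilon^2$. On its boundary, (8) gives
$$\tilde G\ge2SE(x^\circ)+\frac{S\varepsilon^2}{40000}-6\varepsilon^2>2SE(x^\circ)\ge\tilde G(x^\circ,x^\circ).$$
The minimizer therefore lies in the ball. It satisfies (16) and $\|\theta\|_2\le0.012$, and
$$\min\tilde G\ge2SE(x^\circ)-6\varepsilon^2. \tag{17}$$

*Step 3: the block.* At the optimum, write $\alpha_{1,2}=\bar\alpha\pm a$ and $\beta_{1,2}=\bar\alpha\pm b$. With $\bar\alpha$ fixed, the functions
$$\Psi(a)=\psi(\bar\alpha+a)+\psi(\bar\alpha-a),\qquad\Gamma(a)=\chi(\bar\alpha+a)+\chi(\bar\alpha-a)$$
are even and strictly convex. The point $(a,b)$ is an interior minimizer of
$$\max\{\Psi(a),\Psi(b)\}+\Gamma(a)+\Gamma(b)-a(\xi_1-\xi_2)-b(\zeta_1-\zeta_2). \tag{18}$$
For $|\alpha|\le0.1$,
$$\psi''(\alpha)=\frac1{2-\alpha}-\frac1{2-\alpha+W}\ge\frac1{3(1+\alpha)}=\tfrac13\chi''(\alpha).$$
If $|a|>|b|$, stationarity in (18) would thus give
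$$|\xi_1-\xi_2|=|\Psi'(a)+\Gamma'(a)|\ge\tfrac43|\Gamma'(a)|\ge\tfrac43|\Gamma'(b)|=\tfrac43|\zeta_1-\zeta_2| .$$
This contradicts (16), since $1.06/0.94<4/3$. The case $|b|>|a|$ is excluded in the same way, so $|a|=|b|$.

The origin does not minimize (18), because the linear part is nonzero and the rest varies by $O(a^2+b^2)$. By evenness, $a$ and $b$ have the signs of $\xi_1-\xi_2$ and $\zeta_1-\zeta_2$. Consequently $b=\mathsf sa\ne0$.

The two bounds in (13) now coincide, so the log-sum inequality is an equality in every row and column. If a block cell $(i,j)$ has positive mass, then $(P(i,j),Q(i,j))$ is proportional both to $(2-\alpha_j,W)$ and to $(2-\beta_i,W)$. This forces $\alpha_j=\beta_i$. Hence the block is diagonal if $\mathsf s=1$ and antidiagonal if $\mathsf s=-1$.

All entries of $X^*$ are now determined, which proves uniqueness and (b). If $\mathsf s=1$, then (12) gives $\hat A(1,1)\ge W/(2S^2+2S)=1-1/S$, proving (a).

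*Step 4: a nearly optimal point.* For the remaining pairs of the two copies, let $Y$ use the optimal plans of the separate realizations. For the added pairs, divide
$$P=\begin{pmatrix}1&1&1\\1&0&2\\1&2&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&0&0\\0&0&W\\0&W&0\end{pmatrix}$$
equally among their copies. Here rows and columns are indexed by $0,1,2$.

The four border entries of $P$ replace the four deleted pairs, so $\bar Y$ agrees with $X^\circ$ on the first copy and with its transpose on the second. Also, $\theta=0$ and (13) is an equality. Thus $F(Y)+m$ equals $2SE(x^\circ)$ plus the constant omitted in $\tilde G$. By (17), $F(Y)-F^*\le6\varepsilon^2$.

At initialization all entries of $P$ equal $1$. So $X^0$ agrees with the initial points of the separate realizations, equals $1$ at $(0,0)$, and equals $S^2$ on the block. The block contributes $4S^2\log2$ to $\mathcal D(\bar Y|X^0)$, and each copy contributes at most $S/9$ by Lemma 3. This proves (c). ∎

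## IV. Convergence analysis

### A. Lower bound

**Theorem 1.** There is $c>0$ such that, for every sufficiently large $T$, there are three-particle data with $T$ pairs on $O(T)$ states for which (1) has a unique solution and
$$\|A^k-\hat A\|_\infty\ge0.49\qquad\text{for all }0\le k\le K:=2^{2^{\lfloor cT\rfloor}} .$$
Moreover, some feasible $Y$ with $F(Y)-F^*\le1/K$ satisfies $\|\operatorname{diag}(r)^{-1}\bar Y-\hat A\|_\infty\ge0.99$.

*Proof.* Apply Proposition 1 to the circuit of depth $0$, with $p=\lfloor cT\rfloor$. Let $o_1=o_2$ be its gate, so that $0<\varepsilon\le1/K$ and $\mathsf s=1$. Since $d=36$, we may take $S$ to be a large absolute constant. The comparison data then have $O(p)$ pairs and states. For small $c$ they have at most $T$ pairs. We reach exactly $T$ by adding one-particle pairs that stay in a new state, which affects no other cell.

Proposition 2 gives uniqueness and $\hat A(1,2)=\hat A(2,1)=0$. Since $6\varepsilon^2\le1/K$, part (c) and (12) give the assertion about $Y$.

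Apply (5) to this $Y$, using $F(M^{k+1})\ge F^*$. For $k\le K$,
$$\mathcal D(\bar Y|X^k)\le\mathcal D(\bar Y|X^0)+k/K\le4S^2\log2+S .$$
The matrices $\bar Y$ and $X^k$ have equal row sums, so each row contributes a nonnegative amount to the left side. For $i\in\{1,2\}$, put $w=r(i)-2S^2\in[0,2S]$. By the log-sum inequality, row $i$ contributes at least
$$2S^2\log\frac{2S^2}{X^k(i,3-i)}+w\log\frac w{r(i)}=2S^2\log\frac{2S^2}{X^k(i,3-i)}-O(S\log S).$$
Adding the two rows yields
$$X^k(1,2)\,X^k(2,1)\ge S^4e^{-O(\log S/S)} . \tag{19}$$
By (12), $A^k(1,2)A^k(2,1)\ge0.49^2$ when $S$ is large. One of these two entries is therefore at least $0.49$. ∎

The method of [1] stops when $X^k$ changes by less than a tolerance. On these data, that tolerance must be doubly exponentially small.

**Corollary 1.** For the data of Theorem 1:

(a) If (2) is stopped as soon as $\|X^{k+1}-X^k\|_1\le\tau$, where $\tau\ge9T/K$, then the output has entrywise error at least $0.49$.

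(b) If $\eta>0$ and $\Delta_k\le Ck^{-1-\eta}$ for all $k\ge1$, then $C\ge(1-2^{-\eta/2})^2K^\eta/(25T)$.

*Proof.* By (6) and the Cauchy–Schwarz inequality,
$$\sum_{j=k}^{2k-1}\|X^{j+1}-X^j\|_1\le\sqrt{2mk\Delta_k}. \tag{20}$$
For (a), take $k=K/2$. By (7), the right side is at most $m\sqrt{2\log3}$. So some term is at most $3m/K\le9T/K$, and the method stops by iteration $K$.

For (b), compactness and uniqueness give $X^k\to X^*$. Summing (20) over $k=K,2K,4K,\dots$ gives
$$0.49\le\|X^K-X^*\|_1\le\frac{\sqrt{6TC}\,K^{-\eta/2}}{1-2^{-\eta/2}},$$
which implies the claim. ∎

### B. A matching upper bound

We use two published results.

- **Hoffman's bound** [13]. If the set $\{X\ge0:BX=b\}$ is nonempty, then the distance of any $X\ge0$ to it is at most a constant times $\|BX-b\|_1$.
- **The Jeronimo–Perrucci–Tsigaridas bound** [14, Theorem 1]. Let a nonempty compact set in $\mathbb R^v$, $v\ge2$, be defined by $w$ polynomial equations and non-strict inequalities. Suppose that these polynomials and a polynomial $f$ have degree at most $4$ and integer coefficients of absolute value at most $h$. If the minimum of $f$ on the set is nonzero, then its absolute value is at least $\big(2^{4-v/2}\,4^v\max\{h,2v+2w\}\big)^{-v8^v}$.

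Let $\mathcal K$ be the set of all $(X,q)$ with the following properties. The matrix $X$ lies in $[0,m]^\Omega$. Each $q_t$ is nonnegative, supported on $\Omega_t$ and of rank at most one, and $\sum_tq_t\le1$ entrywise. Finally,
$$(X\odot q_t)\mathbf 1=\mu_t,\qquad(X\odot q_t)^\top\mathbf 1=\nu_t\quad(t\in[T]),\qquad\sum_{i,j}X(i,j)=m .$$
We abbreviate these equations as $B_qX=b$.

**Lemma 4.** The set $\mathcal K$ is nonempty. For every $(X^*,q)\in\mathcal K$, we have $\mathcal X^*=\{X\ge0:B_qX=b\}$, and every feasible $M$ satisfies
$$\|B_q\bar M-b\|_1^2\le8m\,(F(M)-F^*). \tag{21}$$

*Proof.* When each plan is restricted to $\Omega_t$, the point $M^0$ satisfies Slater's condition. The duality in [1, Section III-B] then provides positive rank-one matrices $q_t$ on $\Omega_t$ with $\sum_tq_t\le1$ and $M_t^*=\bar M^*\odot q_t$. So $\mathcal K\ne\emptyset$.

Now take any $(X^*,q)\in\mathcal K$. No row or column of $q_t$ vanishes on $\Omega_t$, so $q_t$ is positive there. The plans $M_t^*=X^*\odot q_t$ are feasible. Their sum is at most $X^*$ and has the same mass, so it equals $X^*$.

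Since $q_t$ has rank one, $\sum_t\langle M_t,\log q_t\rangle$ is the same for all feasible $M$, and it equals $F(M^*)$. Hence
$$F(M)-F(M^*)=\sum_t\mathcal D(M_t|\bar M\odot q_t)\ge\frac1{2m}\Big(\sum_t\|M_t-\bar M\odot q_t\|_1\Big)^2 .$$
The last step is Pinsker's inequality, with any missing mass of $(\bar M\odot q_t)_t$ placed on an extra point. Thus $M^*$ is optimal, and taking marginals gives (21).

This argument shows that every nonnegative solution of $B_qX=b$ lies in $\mathcal X^*$. The converse follows from (21). ∎

**Theorem 2.** For any data there is a constant $C$ such that, for all $k\ge1$,
$$\Delta_k\le C/k^2,\qquad\min_{X^*\in\mathcal X^*}\|X^k-X^*\|_1\le C/k .$$
For $N$-particle data with a unique solution, one can take $C=2^{2^{O(N^2T)}}$, and then also $\|A^k-\hat A\|_\infty\le C/k$.

*Proof.* By Lemma 4 and Hoffman's bound, there is $H$ such that
$$\min_{X^*\in\mathcal X^*}\|X^k-X^*\|_1\le H\sqrt{\Delta_k}. \tag{22}$$
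Choose $X^\dagger\in\mathcal X^*$ with maximal support. Let $x_{\min}$ be its least positive entry, and put $D_0=\mathcal D(X^\dagger|X^0)$. By (7), $\mathcal D(X^\dagger|X^k)\le D_0$.

For matrices of equal mass, $\mathcal D$ is a sum of nonnegative terms $a\log(a/x)-a+x$. Each term of $\mathcal D(X^\dagger|X^k)$ is therefore at most $D_0$. On the support of $X^\dagger$, this gives
$$\log\frac m{X^k(i,j)}\le H':=1+\log\frac m{x_{\min}}+\frac{D_0}{x_{\min}} .$$
Such a term is at most $x-a$ if $a\le x$, and at most $(a-x)\log(a/x)$ if $a>x$. It follows that $\mathcal D(X^*|X^k)\le H'\|X^*-X^k\|_1$ for every $X^*\in\mathcal X^*$.

Take $X^*$ nearest to $X^k$, and sum the first inequality in (7) over $k$ steps. We obtain
$$k\Delta_{2k}\le\mathcal D(X^*|X^k)\le HH'\sqrt{\Delta_k}.$$
The numbers $u_k=k^2\Delta_k$ thus satisfy $u_1\le D_0$ and $u_{2k}\le4HH'\sqrt{u_k}$. By induction, $u_k\le\max\{D_0,(4HH')^2\}$ when $k$ is a power of two. Monotonicity of $\Delta_k$ extends this to all $k$ at the cost of a factor $4$. Together with (22), this proves both rates.

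Now consider $N$-particle data with a unique solution $X^*$. The set $\mathcal K$ is compact and has at most $2N^2T$ variables. It is defined by polynomially many constraints of degree at most two, with integer coefficients bounded by $m$. The rank conditions are expressed by $2\times2$ minors. Each entry of $X^*$ is the minimum of a coordinate on $\mathcal K$, so [14] gives $1/x_{\min}\le2^{2^{O(N^2T)}}$. Since $D_0\le m\log N$, the same form of bound holds for $H'$.

To bound $H$, consider the compact set of all $(X,q,Z)$ with $(X,q)\in\mathcal K$, $Z\in\mathbb R^\Omega$, $\|Z\|_2=1$, and $Z\ge0$ wherever $X^*$ vanishes. The quartic $\|B_qZ\|_2^2$ is positive on this set. Otherwise $X^*+\tau Z$ would be a second solution for small $\tau>0$, by Lemma 4. By [14], its minimum is at least $2^{-2^{O(N^2T)}}$. Applying this to the direction of $X^k-X^*$ and using (21) gives (22) with $H=2^{2^{O(N^2T)}}$.

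The bound on $A^k$ follows because the nonzero row sums are at least $1$. ∎

Theorems 1 and 2 together give the worst-case count $2^{2^{\Theta(T)}}$ stated in the introduction. The exponents of $k$ in Theorem 2 are also optimal.

**Example 1.** Let $\mu_1=(0,2)$, $\nu_1=(1,1)$, $\mu_2=(1,2)$ and $\nu_2=(2,1)$. The feasible points are given by
$$M_2=\begin{pmatrix}1-y&y\\1+y&1-y\end{pmatrix},\qquad\bar M=\begin{pmatrix}1-y&y\\2+y&2-y\end{pmatrix},\qquad0\le y\le1 .$$
Here $F'(y)=\log\frac{(1+y)(2-y)}{(1-y)(2+y)}=y+O(y^3)$ is positive for $y>0$. So $y=0$ is the unique solution, and the iterates satisfy $y_k>0$ and $y_k\to0$.

Diagonal scaling preserves cross ratios, hence
$$\frac{y_{k+1}(1+y_{k+1})}{(1-y_{k+1})^2}=\frac{y_k(2+y_k)}{(1-y_k)(2-y_k)} .$$
This gives $y_{k+1}=y_k-y_k^2+O(y_k^3)$, so $1/y_{k+1}-1/y_k\to1$. Therefore $A^k(1,2)-\hat A(1,2)\sim1/k$ and $\Delta_k\sim1/(2k^2)$.

## V. Applications

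### A. Hardness of approximation and of uniqueness

A *straight-line program* starts from $y_0=1$ and forms each $y_i$ as the sum, difference or product of two earlier values. PosSLP asks whether its output is positive. The sum-of-square-roots problem reduces to PosSLP [8], and we know of no polynomial-time algorithm for either. We first convert such programs into square circuits.

**Lemma 5.** Given a straight-line program with values $y_0,\dots,y_\ell$, one can construct in polynomial time a square circuit of polynomial size and degree whose last layer contains $\tau y_0,\dots,\tau y_\ell$, for a common positive integer $\tau$.

*Proof.* Put $\tau_0=1$ and $\tau_{i+1}=4\tau_i^2$. We arrange that layer $i+1$ contains all the numbers $\tau_i(y_j\pm y_l)$ with $j,l\le i$. For $i=0$ these are $2\cdot1^2$ and $0$.

Each $y_j$ with $j\le i+1$ is a signed sum of at most two products $y_ay_b$ with $a,b\le i$, because $y_0=1$. Moreover,
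$$\tau_{i+1}y_ay_b=\big(\tau_i(y_a+y_b)\big)^2-\big(\tau_i(y_a-y_b)\big)^2 .$$
Thus each gate of the next layer is a signed sum of at most eight squares. The last layer contains $2\tau_\ell y_j$ for every $j$. ∎

**Theorem 3.** From a straight-line program with output $y$, one can construct in polynomial time, listing every repeated pair separately,

(a) three-particle data with a unique solution, such that $\hat A(1,1)\ge0.99$ if $y>0$ and $\hat A(1,1)=0$ if $y\le0$;

(b) three-particle data whose solution is unique if and only if $y>0$.

In particular, approximating $\hat A$ within entrywise error $0.49$ is PosSLP-hard, even when uniqueness is promised. Deciding uniqueness is also PosSLP-hard.

*Proof.* The integer $z=2y-1$ is nonzero, and its sign $\mathsf s$ is positive exactly when $y>0$.

(a) We approximate $\mathsf s$ by the classical scaled Newton iteration for the sign function [15, Ch. 5]. Put $R_i=2^{2^i}$. If $z$ has a program of length $\ell$, then $1\le|z|\le R_\ell$. The map
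$$u\mapsto\frac{u+1/u}{2R_{i-1}}$$
preserves signs and sends absolute values in $[1/R_i,R_i]$ into $[1/R_{i-1},R_{i-1}]$. Starting from $z$, apply it for $i=\ell,\dots,1$, and then apply $u\mapsto(u+1/u)/2$ three times. The result is within $10^{-3}$ of $\mathsf s$.

Keeping numerators and denominators separately gives a program of length $O(\ell)$. By Lemma 5, there is a square circuit whose last layer has gates $o_1,o_2$ with nonzero integer values satisfying $|v_{o_2}/v_{o_1}-\mathsf s|\le10^{-3}$.

Apply Proposition 1 with a polynomially bounded $p$ such that $\Lambda^{3^L}2^{-2^p}\le10^{-3}$. Then $\varepsilon=x_{o_1}^\circ$ satisfies $0<|\varepsilon|\le10^{-3}$, and
$$|x^\circ_{o_2}-\mathsf s\varepsilon|\le3\cdot10^{-3}\sigma|v_{o_1}|\le|\varepsilon|/100 .$$
There is a polynomially bounded common denominator $S\ge10^6$, so the comparison data have polynomial size. Proposition 2 proves (a).

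(b) Lemma 5 and Proposition 1 give a network with a node $o$ such that $x_o^\circ$ is nonzero and has sign $\mathsf s$. Add an isolated node $l$, and realize the network at an even scale $S$. Introduce new states $u,u',i_o,i_l$. For each $j\in\{o,l\}$, replace $S/2$ copies of $(e_0,e_j)$ by $S/2$ copies of
$$(e_0+2e_{i_j},\ e_j+e_u+e_{u'}).$$
Write $X(0,u)+X(0,u')=Sw$. By Lemmas 2 and 3, $G/S$ reduces, up to a constant, to
$$E(x)+w-\frac12\sum_{j\in\{o,l\}}\log\frac{1+x_j+w}{1+x_j},\qquad w\ge0 .$$
This function is strictly convex in $(x,w)$, since every $\rho_j>1/2$. On $w=0$ its minimizer is $x^\circ$, and its derivative in $w$ there is
$$1-\frac1{2(1+x_o^\circ)}-\frac12=\frac{x_o^\circ}{2(1+x_o^\circ)} .$$
If $\mathsf s=1$, the minimizer is $(x^\circ,0)$. Then $X(0,u)=X(0,u')=0$, and the solution is unique. If $\mathsf s=-1$, the minimizer has $w>0$. Every division of $Sw$ between $X(0,u)$ and $X(0,u')$ then gives a solution. ∎

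**Remark 1.** Part (b) limits the data-based uniqueness conditions asked for in [1]. A necessary and sufficient condition valid for all count data cannot be checked in polynomial time unless PosSLP is in P. This does not exclude such a condition for strictly positive marginals.

**Remark 2.** If $M_t(i,j)/m$ is read as the joint law of $(t,i,j)$, then $-F(M)/m$ is the conditional entropy of $t$ given $(i,j)$. Hence Theorem 3 also applies to the optimal distribution in the definition of unique information [4]. It concerns the optimizer and makes no claim about approximating the optimal value.

### B. Sequential observations

The convergence result of [1] is stated under its Assumption 1, which requires every cell to lie in $\Omega$. That paper also considers data from one trajectory, where $\nu_t=\mu_{t+1}$. Both conditions can be met.

**Proposition 3.** Theorem 3 remains true for data that form one trajectory of exactly six particles and satisfy Assumption 1 of [1]. For infinitely many $n$, there are such data with $n$ states, $T=O(n^2)$ pairs and a unique solution, for which $\|A^k-\hat A\|_\infty\ge0.49$ during the first $2^{2^{\Omega(n)}}$ iterations.

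*Proof.* In the constructions above, the number of states does not depend on $S$. Choose $S$ at least as large as this number. In the construction for Theorem 1 we can then take $S=\Theta(n)=\Theta(p)$.

Replace each pair by $N_t$ copies of $(6/N_t)(\mu_t,\nu_t)$. This multiplies all $X^k$ and all solutions by $6$. Next add $(6e_i,6e_j)$ for each cell $(i,j)\notin\Omega$. Finally, introduce a state $*$ and list the snapshots as
$$6e_*,\ 6e_*,\ \mu_1,\ \nu_1,\ 6e_*,\ \mu_2,\ \nu_2,\ 6e_*,\ \dots,\ 6e_* .$$
The one exception is that the copies of $(3e_1+3e_2,\,3e_1+3e_2)$ in the comparison data are listed as a single constant stretch, with no separators between them.

Every cell is now used by some pair, so Assumption 1 holds. Each added pair has only one feasible plan, supported outside the original $\Omega$. The added pairs therefore change neither uniqueness nor the entries of $X^k$ and $X^*$ on the original $\Omega$.

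In the comparison data, rows $1$ and $2$ gain mass $O(S+n)=O(S)$, so their sums are $12S^2+O(S)$. The relevant entries of $A^k$ and $\hat A$ change by a factor $1-O(1/S)$. For large $S$, the conclusions follow from (19) and Proposition 2. The number of pairs is polynomial in Theorem 3, and it is $O(Sp+S^2+n^2)=O(n^2)$ for the iteration bound. ∎

## VI. Conclusions

We determined how far the convergence guarantee of [1] can be strengthened for the exact proximal iteration. The objective gap decays as $1/k^2$ on every instance, but any exponent above one costs a doubly exponential constant in the worst case. On three-particle data with a unique solution, reaching entrywise error below $0.49$ takes $2^{2^{\Theta(T)}}$ iterations in the worst case. No other algorithm can guarantee that accuracy in polynomial time unless PosSLP is in P. By contrast, the constrained least-squares estimator [2] solves a convex quadratic program and can be computed exactly in polynomial time.

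Three particles are used only in the last part of each construction, and we do not know whether two suffice. Other cases left open are integer data with strictly positive marginals, a bounded number of pairs, and data drawn at random from a fixed chain.
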